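\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Stochastic Differential Games with Jumps and Isaacs' Equations\\
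of Superquadratic Growth in the Jump Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}\hskip4mm
We consider zero-sum stochastic differential games with jumps whose cost functionals are defined by backward stochastic differential equations (BSDEs). For Lipschitz generators, Buckdahn, Hu and Li identified the value functions with the viscosity solutions of integral-partial differential equations of Isaacs' type. We replace the Lipschitz condition in the jump variable by a growth condition on the local Lipschitz constant, which is computed from the L\'evy measure and always admits some superquadratic generators. The dynamics are Lipschitz, the terminal and running costs are bounded and Lipschitz in the state, and the generator is non-decreasing in the jump variable and at most quadratic in the Brownian one. Under these assumptions the BSDEs are well posed. The value functions are deterministic, obey the dynamic programming principle, are the unique bounded viscosity solutions of the Isaacs equations, and coincide under Isaacs' condition. For convex generators depending only on the jump variable, the growth condition is also necessary for the cost functionals to be well defined. For the $\alpha$-stable L\'evy measure, $1<\alpha<2$, and the jump weight $1\wedge|e|$, the critical power is $\alpha/(\alpha-1)$, and this power is admissible.

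\section{Introduction}

This paper deals with two-player zero-sum stochastic differential games (SDGs) driven by a Brownian motion $B$ and a Poisson random measure $\mu$ with L\'evy measure $\lambda$. We ask how fast their cost functionals may grow in the jump variable. The description of the value functions of an SDG as viscosity solutions goes back to Fleming and Souganidis~\cite{FS}. It was extended to jump diffusions by Biswas~\cite{Bi}, and to cost functionals given by BSDEs by Buckdahn and Li~\cite{BL}. Buckdahn, Hu and Li~\cite{BHL} treated both features together. In their game the cost attached to a controlled jump diffusion $X$ is the initial value of the solution of
\[
-dY_s=f\Big(s,X_s,Y_s,Z_s,\int_EK_s(e)l(X_s,e)\lambda(de),u_s,v_s\Big)ds-Z_sdB_s-\int_EK_s(e)\tilde\mu(ds,de),
\]
with $Y_T=\Phi(X_T)$. The generator $f(t,x,y,z,k,u,v)$ is Lipschitz in $(x,y,z,k)$ and non-decreasing in the jump variable $k$. Their main result says that the lower and upper value functions are deterministic, satisfy the dynamic programming principle (DPP), and are the unique viscosity solutions of two Isaacs equations.

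This theory has since been developed for fully coupled equations by Li and Wei~\cite{LW}, for systems by Luo, Li, Li and Wei~\cite{LLLW}, and for an infinite horizon by Luo, Wei and Wen~\cite{LWW}. Non-Lipschitz generators were considered by Wang and Xing~\cite{WX} for games without jumps. With jumps, the closest work we know is that of Wu and Zhang~\cite{WZ} on the one-player problem. Their generator is monotone in $y$ and uniformly continuous in $(z,k)$, so it still grows at most linearly in $k$.

In the Brownian variable $z$ the limit of the theory is known. BSDEs with bounded data are well posed for quadratic generators (Kobylanski~\cite{Ko}) and ill posed for convex superquadratic ones (Delbaen, Hu and Bao~\cite{DHB}). Bounded solutions of BSDEs with jumps were studied by Becherer~\cite{Be} for finite jump activity, and in the quadratic case by Kazi-Tani, Possama\"{\i} and Zhou~\cite{KPZ} and Fujii and Takahashi~\cite{FT}, among others. In the last two papers the Lipschitz constant of the generator with respect to $K\in L^2(\lambda)$ grows at most linearly in $\|K\|$ when $K$ stays uniformly bounded. Geiss and Steinicke~\cite{GS} allow faster growth for data with bounded Malliavin derivatives. That hypothesis is not available in a game, where the controls are arbitrary predictable processes.

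We show that the limit for the jump variable lies beyond quadratic growth, and we determine it. Let $\ell(e)$ be an upper bound for the weight $l(x,e)$, and let $L(r)$ be a Lipschitz constant of $f$ with respect to $k\in[-r,r]$. Our condition is
\[
L\big(M\kappa(\theta)\big)=O(\theta)\ \text{ as }\theta\to\infty,\ \text{ for every }M>0,\qquad\text{where }\ \kappa(\theta)=\int_E\ell\,(1\wedge\theta\ell)\,d\lambda .
\]
We keep the Lipschitz dynamics and the monotonicity in $k$ of~\cite{BHL}. We allow quadratic growth in $z$, and we take $\Phi$ and $f(t,x,0,0,0,u,v)$ bounded; see (H3.1) and (H3.2). No convexity or non-degeneracy is required. We prove that the cost functionals are well defined (Theorem~\ref{t:bsde}), and that the value functions are deterministic and satisfy the DPP (Proposition~\ref{p:det} and Theorem~\ref{t:dpp}). They are Lipschitz in $x$ and $\frac12$-H\"older in $t$, and they are the unique bounded viscosity solutions of the Isaacs equations (Theorems~\ref{t:visc} and~\ref{t:uniq}).

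Conversely, whenever the condition fails for a convex non-decreasing $f=f(k)$, there is a game whose cost functional is not well defined (Theorem~\ref{t:sharp}). This holds for every L\'evy measure. For example, if $\lambda$ is $\alpha$-stable with $1<\alpha<2$ and $l=1\wedge|e|$, the generator $(k^+)^p$, $p\ge1$, is admissible exactly when $p\le\alpha/(\alpha-1)$.

Costs of linear growth are permitted in~\cite{BHL}, so our result contains theirs only for bounded costs. Some restriction of this kind is unavoidable: with $\Phi(x)=x$ and $f=(k^+)^p$, $p>1$, the BSDE may have no square integrable solution (Remark~\ref{r:unb}).

The main difficulty is the linearization of the BSDE. At the critical power the Lipschitz constant of the generator in $L^2(\lambda)$ can be of order $\|K\|^{2/\alpha}$. The usual BMO argument (Kazamaki~\cite{Ka}; Hu, Imkeller and M\"uller~\cite{HIM}) then does not apply to the Girsanov kernel $\psi$. We show that the energy of the solution still controls $\int_E\psi^2\wedge\psi\,d\lambda$, and that this is enough to change the measure (Lemmas~\ref{l:growth} and~\ref{l:gir}). A second difficulty is that Kobylanski's exponential transformation gives a large quadratic gain only for jumps of one sign. The monotonicity in $k$ compensates for this, both in the BSDE and in the Isaacs equation (Lemmas~\ref{l:bmo} and~\ref{l:alg}). With these estimates in hand, the deterministic character of the values and the DPP follow by the arguments of~\cite{BHL}, which use Peng's backward semigroups~\cite{P}.

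Section 2 introduces the growth condition and studies the corresponding BSDEs. Section 3 describes the game and states the DPP. Sections 4 and 5 prove existence and uniqueness for the Isaacs equations, and Section 6 shows that the growth condition is optimal. The Appendix contains the existence proof for the BSDEs and the proof of the DPP.

\section{Preliminaries}

We work on the completed Wiener--Poisson space $(\Omega,\F,P)$ of \cite[Section 2]{BHL}. It carries a $d$-dimensional Brownian motion $B$ indexed by $\R$ and an independent Poisson random measure $\mu$ on $\R\times E$, where $E=\R^m\setminus\{0\}$. The compensator of $\mu$ is $dt\,\lambda(de)$, with $\int_E(1\wedge|e|^2)\lambda(de)<\infty$, and $\tilde\mu$ is the compensated measure. The augmented $\sigma$-field $\F_t$ is generated by both noises up to time $t$, negative times included. This filtration satisfies the usual conditions. We write $\E_\tau$ for $\E[\,\cdot\,|\F_\tau]$ and $\|\cdot\|$ for the norm of $L^2(\lambda)$. For $q=(z,K)\in\mathbf H:=\R^d\times L^2(\lambda)$ we put $|q|^2=|z|^2+\|K\|^2$. For a process $q_s=(Z_s,K_s)$ we abbreviate
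\[
q_s\cdot d\Xi_s:=Z_s\,dB_s+\int_EK_s(e)\tilde\mu(ds,de).
\]

Fix $T>0$, $C_0\ge1$ and a Borel function $\ell$ with $0\le\ell(e)\le C_0(1\wedge|e|)$ and $\|\ell\|>0$. For $\theta\ge0$ let
\[
\kappa(\theta)=\int_E\ell\,(1\wedge\theta\ell)\,d\lambda,\qquad
\Psi(\theta)=\theta\kappa(\theta)=\int_E(\theta\ell)^2\wedge(\theta\ell)\,d\lambda .
\]
The function $\kappa$ is non-decreasing and $\kappa(1)>0$. The function $\Psi$ is an increasing bijection of $[0,\infty)$, and $\Psi(c\theta)\le c^2\Psi(\theta)$ for $c\ge1$. We also fix a non-decreasing function $L:[0,\infty)\to[0,\infty)$. Except in Section 6, we always assume that
\[
\sup_{\theta\ge1}\frac{L(M\kappa(\theta))}{\theta}<\infty\qquad\text{for every }M>0.\tag{G}
\]

\begin{example}\label{ex}
(1) If $\int_E\ell\,d\lambda<\infty$, then $\kappa$ is bounded and (G) is no restriction.

(2) Let $\lambda(de)=|e|^{-m-\alpha}de$ and $\ell=1\wedge|e|$. For $1<\alpha<2$ we have $\kappa(\theta)\asymp\theta^{\alpha-1}$ at infinity, and (G) means $L(r)=O(r^{1/(\alpha-1)})$. For $\alpha=1$ we have $\kappa(\theta)\asymp\log\theta$, and (G) means $L(r)=O(e^{\varepsilon r})$ for every $\varepsilon>0$. The case $\alpha<1$ falls under (1).

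(3) For any $\lambda$, dominated convergence gives $\kappa(\theta)=o(\theta)$. Hence (G) holds for $L(r)=C(1+r)$. It also holds for $L(r)=\Psi^{-1}(r^2)$, which satisfies $L(r)/r\to\infty$.
\end{example}

Condition (G) will be used through the following estimate.

\begin{lemma}\label{l:growth}
Let $M\ge1$ and $\varepsilon>0$. For every $K\in L^2(\lambda)$ with $|K|\le M$, the number $I=M+\int_E|K|\ell\,d\lambda$ satisfies
\[
I\,L(I)+\Psi(L(I))\le C_M(1+\|K\|^2),\qquad L(I)\le\varepsilon\|K\|^2+C_{M,\varepsilon}.
\]
\end{lemma}

\begin{proof}
Define $\theta\ge1$ by $\Psi(\theta)=\Psi(1)+\|K\|^2$. Distinguishing the cases $\theta\ell\le1$ and $\theta\ell>1$, we get
$\theta\ell|K|\le K^2+M\big((\theta\ell)^2\wedge\theta\ell\big)$.
Integration gives $\int|K|\ell\,d\lambda\le(M+1)\kappa(\theta)$. Thus $I\le M'\kappa(\theta)$ with $M'=M+1+M/\kappa(1)$. By (G), $L(I)\le c\theta$ for some $c=c(M)\ge1$. Hence $IL(I)\le cM'\Psi(\theta)$ and $\Psi(L(I))\le c^2\Psi(\theta)$, which is the first claim. If $\int\ell\,d\lambda<\infty$, then $I$ is bounded and the second claim is clear. Otherwise $\kappa$ tends to infinity, and $c\theta\le\varepsilon\Psi(\theta)+C_{M,\varepsilon}$.
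\end{proof}

Consider a random generator $g(s,y,z,k)$ and a random weight $l_s(e)$ with the following properties.

\medskip
(A1) $g(\cdot,y,z,k)$ is predictable, $|g(s,0,0,0)|\le C_0$, $g$ is non-decreasing in $k\in\R$, and
\begin{equation}\label{loclip}
|g(s,y,z,k)-g(s,y',z',k')|\le C_0|y-y'|+C_0(1+|z|+|z'|)|z-z'|+L(|k|\vee|k'|)|k-k'|.
\end{equation}

(A2) $l$ is a predictable function of $(\omega,s,e)$, and $0\le l_s(e)\le\ell(e)$.
\medskip

\noindent Put $\bar g(s,y,q)=g(s,y,z,\int_EKl_s\,d\lambda)$. We have $-\int K^-\ell\,d\lambda\le\int Kl_s\,d\lambda\le\int K^+\ell\,d\lambda$. So the monotonicity of $g$, and Lemma~\ref{l:growth} applied to $K^\pm$, give the one-sided bounds
\begin{equation}\label{oneside}
\pm\bar g(s,y,q)\le C_M(1+|z|^2+\|K^\pm\|^2)\qquad\text{if }|y|\le M,\ |K|\le M .
\end{equation}
For $0\le t\le t'\le T$ and $\xi\in L^\infty(\F_{t'})$ we study the BSDE
\begin{equation}\label{bsde}
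Y_s=\xi+\int_s^{t'}\bar g(r,Y_r,q_r)\,dr-\int_s^{t'}q_r\cdot d\Xi_r,\qquad s\in[t,t'].
\end{equation}
A solution $(Y,q)$ is called \emph{bounded} if $Y$ is c\`adl\`ag, adapted and bounded, and $q$ is predictable with $\E\int_t^{t'}|q_s|^2ds<\infty$.

\begin{theorem}\label{t:bsde}
Assume {\rm(G), (A1)} and {\rm(A2)}. For every $\xi\in L^\infty(\F_{t'})$, equation \eqref{bsde} has a unique bounded solution, and $|Y|\le e^{C_0T}(\|\xi\|_\infty+C_0T)$. If $Y'$ corresponds to $\xi'$ and $\xi\le\xi'+\varepsilon$ for a constant $\varepsilon\ge0$, then $Y\le Y'+e^{C_0T}\varepsilon$.
\end{theorem}

We prepare the proof with three lemmas. A c\`adl\`ag adapted process $Y$ on $[t,t']$ is called \emph{regular}, with constants $S,c\ge1$, if $|Y|\le S$ and
\[
dY_s=-\phi_s\,ds+q_s\cdot d\Xi_s,\qquad\E\int_t^{t'}|q_s|^2ds<\infty,\qquad\pm\phi_s\le c\,(1+|Z_s|^2+\|K_s^\pm\|^2).
\]
The jumps of $Y$ are the values of $K$ at the atoms of $\mu$. Therefore $|Y|\le S$ alone implies $|K|\le2S$ a.e., and by \eqref{oneside} every bounded solution is regular. For $\Lambda\ge1$ and $q=(z,K)$ with $|K|\le2S$, set
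\[
\cE_\Lambda(q)=(\Lambda z,\,e^{\Lambda K}-1),\qquad
\cR_\Lambda(q)=\tfrac12\Lambda^2|z|^2+\int_E(e^{\Lambda K}-1-\Lambda K)\,d\lambda .
\]
The function $e^r-1-r$ is at least $r^2/2$ for $r\ge0$, and at least $(r^2\wedge|r|)/3$ for all $r$. Hence
\begin{equation}\label{gain}
\cR_\Lambda(q)\ge\max\Big\{\frac{\Lambda^2}{2}\big(|z|^2+\|K^+\|^2\big),\ \ \frac13\|1\wedge\Lambda K^-\|^2,\ \ \frac{\Lambda}{6S}|q|^2\Big\}.
\end{equation}

\begin{lemma}\label{l:bmo}
Let $Y$ be regular and $\Lambda=4c$. There is $C=C(S,c,T)$ such that $e^{\Lambda Y_s}+Cs$ and $e^{-\Lambda Y_s}+Cs$ are submartingales and, for all stopping times $\tau$ with values in $[t,t']$,
\[
\E_\tau\int_\tau^{t'}|q_s|^2ds\le C,\qquad\E\Big(\int_t^{t'}|q_s|^2ds\Big)^2\le2C^2 .
\]
\end{lemma}

\begin{proof}
By It\^o's formula the drift of $e^{\pm\Lambda Y}$ is $e^{\pm\Lambda Y}(\cR_\Lambda(\pm q)\mp\Lambda\phi)$, and its martingale part is square integrable. The first bound in \eqref{gain} gives $\pm\Lambda\phi\le\Lambda c+\frac12\cR_\Lambda(\pm q)$. By the third, the drift is at least $e^{\pm\Lambda Y}\Lambda(|q|^2/(12S)-c)$. This proves the submartingale property and the first estimate. The second follows from
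$\E(\int_t^{t'}|q_s|^2ds)^2=2\,\E\int_t^{t'}|q_s|^2\,\E_s[\int_s^{t'}|q_r|^2dr]\,ds$.
\end{proof}

The next lemma takes the place of Kazamaki's criterion. The first step of its proof is a case of a result of L\'epingle and M\'emin~\cite{LM}.

\begin{lemma}\label{l:gir}
Let $p$, $\theta$ and $h$ be predictable processes with values in $\R^d$, $\R_+$ and $\R_+$. Suppose that $|p_s|^2+\Psi(\theta_s)\le h_s$, and that $\E_\tau\int_\tau^{t'}h_s\,ds\le N$ for all stopping times $\tau$ in $[t,t']$, where $N>0$. Put $\psi_s(e)=\theta_sl_s(e)$. Then the solution of
\[
dD_s=D_{s-}\Big(p_s\,dB_s+\int_E\psi_s(e)\tilde\mu(ds,de)\Big),\qquad D_t=1,
\]
is a strictly positive martingale. The probability $Q=D_{t'}P$ satisfies
\begin{equation}\label{expmom}
\E^Q_t\exp\Big(\varepsilon_0\int_t^{t'}h_s\,ds\Big)\le C,
\end{equation}
where $\varepsilon_0>0$ and $C$ depend only on $N$.
\end{lemma}

\begin{proof}
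We have $\psi\ge0$ and $|p|^2+\int\psi^2\wedge\psi\,d\lambda\le h$. So $D$ is a well defined, strictly positive local martingale. Let $\tau_i=\inf\{s\ge t:\int_t^sh_r\,dr\ge2Ni\}\wedge t'$ for $i\ge0$.

\emph{Step 1: $D$ stopped at $\tau_i$ is a martingale.} Let $\sigma\le\sigma'$ be stopping times with $\int_\sigma^{\sigma'}h\le1/100$, and let $D^*=\sup_{[\sigma,\sigma']}D$. To the part of $D$ driven by $p$ and $\psi\one_{\{\psi\le1\}}$ we apply Lenglart's inequality $\E\sup|\mathcal M|\le3\,\E\langle\mathcal M\rangle^{1/2}$. The part driven by $\psi\one_{\{\psi>1\}}$ is bounded by its total variation. This gives
\[
\E D^*\le\E D_\sigma+\Big(\frac3{10}+\frac2{100}\Big)\E D^* .
\]
After a preliminary localization $\E D^*$ is finite, so $\E D^*\le2$. The localization is removed by monotone convergence. A deterministic finite number of such intervals covers $[t,\tau_i]$, which proves the claim.

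\emph{Step 2.} Put $\Delta_i=D_{\tau_{i+1}}/D_{\tau_i}$ and $A_i=\{\tau_{i+1}=t'\}$. Markov's inequality gives $P(A_i|\F_{\tau_i})\ge\frac12$. By It\^o's formula the drift of $1/D$ is
\[
\frac1D\Big(|p|^2+\int_E\frac{\psi^2}{1+\psi}\,d\lambda\Big)\le\frac hD .
\]
Thus $D_s^{-1}\exp(-\int_t^sh)$ is a supermartingale, and $\E_{\tau_i}[\Delta_i^{-1}]\le e^{2N}$. By the Cauchy--Schwarz inequality,
\[
\E_{\tau_i}[\Delta_i\one_{A_i}]\ge\frac{P(A_i|\F_{\tau_i})^2}{\E_{\tau_i}[\Delta_i^{-1}]}\ge\frac{e^{-2N}}4=:c_N .
\]
Since $\E_{\tau_i}\Delta_i=1$ by Step 1, induction yields $\E_t[D_{\tau_i}\one_{\{\tau_i<t'\}}]\le(1-c_N)^i$. Consequently $\E_tD_{t'}\ge\E_t[D_{\tau_i}\one_{\{\tau_i=t'\}}]\ge1-(1-c_N)^i$ for all $i$, and $D$ is a martingale. Finally,
$Q(\int_t^{t'}h>2Ni\,|\,\F_t)\le Q(\tau_i<t'|\F_t)\le(1-c_N)^i$,
which implies \eqref{expmom}.
\end{proof}

\begin{lemma}\label{l:lin}
Let $(Y,q)$ be a bounded solution of \eqref{bsde}, and let $Y'$ be regular, with $dY'=-\phi'ds+q'\cdot d\Xi$. There are a probability $Q$ as in Lemma~\ref{l:gir}, with $h=C(1+|q|^2+|q'|^2)$, $C\ge1$, and a process $\Gamma$ with $|\log\Gamma_s|\le C_0(s-t)$, such that
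\begin{equation}\label{lin}
Y_t-Y_t'=\E^Q_t\Big[\Gamma_{t'}(\xi-Y'_{t'})+\int_t^{t'}\Gamma_s\big(\bar g(s,Y_s',q_s')-\phi_s'\big)ds\Big].
\end{equation}
Moreover, for every $\varepsilon>0$,
\begin{equation}\label{small}
|p_s|+\theta_s\le\varepsilon h_s+C_\varepsilon .
\end{equation}
The constants here and in \eqref{expmom} depend on $Y$ and $Y'$ only through their regularity constants.
\end{lemma}

\begin{proof}
Let $k=\int Kl_s\,d\lambda$ and $k'=\int K'l_s\,d\lambda$. Taking difference quotients, we write
\[
\bar g(s,Y,q)-\bar g(s,Y',q')=c_s(Y-Y')+p_s\cdot(Z-Z')+\theta_s(k-k')
\]
with predictable coefficients such that $|c_s|\le C_0$, $|p_s|\le C_0(1+|Z|+|Z'|)$ and $0\le\theta_s\le L(|k|\vee|k'|)$. Lemma~\ref{l:growth} gives $|p|^2+\Psi(\theta)\le h$ and \eqref{small}. By Lemma~\ref{l:bmo}, Lemma~\ref{l:gir} applies. Under $Q$, the process $B$ has drift $p$ and $\mu$ has compensator $(1+\psi)\lambda(de)ds$. So, with $\Gamma_s=\exp\int_t^sc_r\,dr$, the process
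\[
\Gamma_s(Y_s-Y_s')+\int_t^s\Gamma_r\big(\bar g(r,Y'_r,q'_r)-\phi'_r\big)dr
\]
is a local $Q$-martingale. It is dominated by $C(1+\int_t^{t'}h)$, hence is a martingale by \eqref{expmom}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:bsde}]
Apply \eqref{lin} at an arbitrary initial time. Taking for $Y'$ a second bounded solution gives the comparison statement and uniqueness. Taking $Y'=0$ gives the bound on $Y$. Existence is proved in Section~\ref{s:exist}.
\end{proof}

\section{A DPP for games with superquadratic cost functionals}

Let $U$ and $V$ be compact metric spaces, and write $a=(u,v)\in U\times V$. The measurable coefficients $b(t,x,a)\in\R^n$, $\sigma(t,x,a)\in\R^{n\times d}$ and $\gamma(t,x,a,e)\in\R^n$ satisfy the following hypothesis, which combines (H3.1) and (H4.1) of~\cite{BHL}.

\medskip
\noindent(H3.1) The functions $b$, $\sigma$ and $\gamma$ are continuous in $(t,a)$. The functions $b$ and $\sigma$ are $C_0$-Lipschitz in $x$, and
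\[
|\gamma(t,x,a,e)-\gamma(t,x',a,e)|\le C_0(1\wedge|e|)|x-x'|,\qquad|\gamma(t,0,a,e)|\le C_0(1\wedge|e|).
\]

\noindent The costs are given by real measurable functions $\Phi(x)$, $l(x,e)$ and $f(t,x,y,z,k,a)$.

\medskip
\noindent(H3.2) (i) $\Phi$ is bounded and Lipschitz.

(ii) $0\le l(x,e)\le\ell(e)$ and $|l(x,e)-l(x',e)|\le C_0|x-x'|\ell(e)$.

(iii) $f$ is continuous and non-decreasing in $k$, and $|f(t,x,0,0,0,a)|\le C_0$. For fixed $(t,x,a)$ it satisfies \eqref{loclip}, where $L$ satisfies (G).

(iv) $|f(t,x,y,z,k,a)-f(t,x',y,z,k,a)|\le C_0|x-x'|\big(1+|z|^2+|k|L(|k|)\big)$.

\begin{remark}
With $\ell=C_0(1\wedge|e|)$ and $L$ constant, (H3.2) covers all bounded costs allowed in~\cite{BHL}. In the stable case $1<\alpha<2$ of Example~\ref{ex} it also covers
\[
f=c_0(t,x,a)+c_1(t,x,a)|z|^2+c_2(t,x,a)|k|^{p-1}k,\qquad1\le p\le\frac{\alpha}{\alpha-1},
\]
where the $c_i$ are bounded, continuous and uniformly Lipschitz in $x$, and $c_2\ge0$.
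\end{remark}

For $q=(z,K)\in\mathbf H$ put $F(t,x,y,q,a)=f(t,x,y,z,\int_EK(e)l(x,e)\lambda(de),a)$. This function satisfies \eqref{oneside}. By (H3.2) and Lemma~\ref{l:growth},
\begin{equation}\label{Fx}
|F(t,x,y,q,a)-F(t,x',y,q,a)|\le C_M|x-x'|(1+|q|^2)\qquad\text{if }|K|\le M .
\end{equation}

\begin{definition}
We denote by $\cU_{t,s}$ and $\cV_{t,s}$ the sets of predictable processes on $[t,s]$ with values in $U$ and in $V$, up to $dr\,dP$-null sets. A nonanticipative strategy of Player II is a map $\beta:\cU_{t,s}\to\cV_{t,s}$ with the following property: for every stopping time $\tau$ in $[t,s]$, controls that agree a.e.\ up to $\tau$ have images that agree a.e.\ up to $\tau$. These strategies form the set $\cB_{t,s}$. The set $\mathcal A_{t,s}$ of strategies $\alpha:\cV_{t,s}\to\cU_{t,s}$ of Player I is defined in the same way.
\end{definition}

For $\zeta\in L^2(\F_t;\R^n)$ and a pair of controls $a=(u,v)$, the state $X=X^{t,\zeta;a}$ solves
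\begin{equation}\label{sde}
dX_s=b(s,X_s,a_s)ds+\sigma(s,X_s,a_s)dB_s+\int_E\gamma(s,X_{s-},a_s,e)\tilde\mu(ds,de),\qquad X_t=\zeta .
\end{equation}
By Theorem~\ref{t:bsde} there is a unique bounded solution $Y=Y^{t,\zeta;a}$ of
\begin{equation}\label{cost}
-dY_s=F(s,X_{s-},Y_s,q_s,a_s)ds-q_s\cdot d\Xi_s,\qquad Y_T=\Phi(X_T).
\end{equation}
The cost functional is $J(t,x;u,v)=Y_t^{t,x;u,v}$. The lower and upper value functions are
\[
W^-(t,x)=\essinf_{\beta\in\cB_{t,T}}\esssup_{u\in\cU_{t,T}}J(t,x;u,\beta(u)),\qquad
W^+(t,x)=\esssup_{\alpha\in\mathcal A_{t,T}}\essinf_{v\in\cV_{t,T}}J(t,x;\alpha(v),v).
\]

\begin{remark}\label{r:sym}
Replacing $(\Phi,f)$ by $(-\Phi,-f(t,x,-y,-z,-k,a))$ preserves (H3.2) and turns $J$ into $-J$. After an exchange of the players, $-W^+$ is the lower value of the new game. It is therefore enough to study $W:=W^-$.
\end{remark}

We begin with the Lipschitz estimate. For quadratic Brownian BSDEs, a comparable use of exponential moments appears in Briand and Confortola~\cite{BC}.

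\begin{lemma}\label{l:lip}
There is a constant $C$, independent of $t$ and of the controls, such that
\[
|Y^{t,\zeta;a}|\le C,\qquad|Y_t^{t,\zeta;a}-Y_t^{t,\zeta';a}|\le C|\zeta-\zeta'|\quad\text{a.s.}
\]
\end{lemma}

\begin{proof}
The first bound is in Theorem~\ref{t:bsde}. It shows that the regularity constants of these solutions are uniform. Put $\hat X=X^{t,\zeta;a}-X^{t,\zeta';a}$. Lemma~\ref{l:lin} and \eqref{Fx} give
\begin{equation}\label{lip1}
|Y_t^{t,\zeta;a}-Y_t^{t,\zeta';a}|\le C\,\E_t^Q\Big[\sup_s|\hat X_s|\Big(1+\int_t^Th_s\,ds\Big)\Big].
\end{equation}
By (H3.1), the $P$-drift and the Brownian integrand of $|\hat X|^8$ are bounded by $C|\hat X|^8$. Its jump integrand is bounded by $C(1\wedge|e|)|\hat X_-|^8$. Since $\int(1\wedge|e|)\ell\,d\lambda<\infty$, its $Q$-drift is at most $C(1+|p|+\theta)|\hat X|^8$. By \eqref{small}, this is at most $(\varepsilon_0h+C)|\hat X|^8$. Hence
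\[
R_s=|\hat X_s|^8\exp\Big(-\int_t^s(\varepsilon_0h_r+C)\,dr\Big)
\]
is a non-negative local $Q$-supermartingale. The maximal inequality $Q(\sup R\ge r\,|\,\F_t)\le R_t/r$ gives $\E^Q_t\sup R^{1/2}\le2|\zeta-\zeta'|^4$. By the Cauchy--Schwarz inequality and \eqref{expmom},
\[
\E_t^Q\sup_s|\hat X_s|^2\le C\big(\E^Q_t\sup R^{1/2}\big)^{1/2}\Big(\E^Q_te^{\frac{\varepsilon_0}2\int_t^Th}\Big)^{1/2}\le C|\zeta-\zeta'|^2 .
\]
The same two inequalities, applied to \eqref{lip1}, finish the proof.
\end{proof}

\begin{proposition}\label{p:det}
Under {\rm(H3.1)} and {\rm(H3.2)}, $W(t,x)$ is a.s.\ constant for each $(t,x)$. The resulting function $W$ is bounded, and it is Lipschitz in $x$ uniformly in $t$.
\end{proposition}

\begin{proof}
For an integer $j\ge1$, let $\tau_j:\Omega\to\Omega$ exchange the increments of the two noises on $(t-2j,t-j]$ with those on $(t-j,t]$. This is a $P$-preserving involution. It leaves the increments after $t$ unchanged and maps each $\F_s$, $s\ge t$, onto itself. By \cite[Lemma 3.2]{BHL}, a bounded $\F_t$-measurable random variable that is invariant under all $\tau_j$ is a.s.\ constant.

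Uniqueness for \eqref{sde} and \eqref{cost} gives $J(t,x;u,v)\circ\tau_j=J(t,x;u\circ\tau_j,v\circ\tau_j)$. The map $u\mapsto u\circ\tau_j$ is a bijection of $\cU_{t,T}$. Since $\tau_j$ carries stopping times into stopping times, the formula $\beta^j(u)=\beta(u\circ\tau_j)\circ\tau_j$ defines a bijection $\beta\mapsto\beta^j$ of $\cB_{t,T}$. Essential suprema and infima commute with $\tau_j$. Hence
\[
W(t,x)\circ\tau_j=\essinf_\beta\esssup_uJ\big(t,x;u\circ\tau_j,\beta^j(u\circ\tau_j)\big)=W(t,x),
\]
and $W(t,x)$ is constant. The other assertions follow from Lemma~\ref{l:lip}.
\end{proof}

For $\eta\in L^\infty(\F_s)$, consider the equation in \eqref{cost} on $[t,s]$, with $X=X^{t,x;a}$ and terminal value $\eta$. We denote by $G^{t,x;a}_{t,s}[\eta]$ the value at time $t$ of its bounded solution.

\begin{theorem}\label{t:dpp}
Under {\rm(H3.1)} and {\rm(H3.2)}, for $0\le t<s\le T$ and $x\in\R^n$,
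\begin{equation}\label{dpp}
W(t,x)=\essinf_{\beta\in\cB_{t,s}}\esssup_{u\in\cU_{t,s}}G_{t,s}^{t,x;u,\beta(u)}\big[W(s,X_s^{t,x;u,\beta(u)})\big].
\end{equation}
\end{theorem}

The proof is postponed to Section~\ref{s:dpp}.

\section{Viscosity solutions of Isaacs' equations with superquadratic nonlocal terms}

For a smooth function $\varphi$ on $[0,T]\times\R^n$, and with the coefficients evaluated at $(t,x,a)$, put
\begin{align*}
\cL^a\varphi&=b\cdot D\varphi+\tfrac12\operatorname{tr}(\sigma\sigma^TD^2\varphi)+\int_E\big(\varphi(t,x+\gamma(e))-\varphi(t,x)-D\varphi\cdot\gamma(e)\big)\lambda(de),\\
\nabla^a\varphi&=\big(D\varphi\,\sigma,\ \varphi(t,x+\gamma(\cdot))-\varphi(t,x)\big)\in\mathbf H,\\
\cH^a\varphi&=\partial_t\varphi+\cL^a\varphi+F(t,x,\varphi,\nabla^a\varphi,a).
\end{align*}
The jumps from $x$ are bounded by $C_0(1+|x|)$, so no growth condition on $\varphi$ is needed. The lower and upper Isaacs equations on $[0,T)\times\R^n$ are
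\begin{align}
\sup_{u\in U}\inf_{v\in V}\cH^{u,v}w&=0,\qquad w(T,\cdot)=\Phi,\label{low}\\
\inf_{v\in V}\sup_{u\in U}\cH^{u,v}w&=0,\qquad w(T,\cdot)=\Phi.\label{up}
\end{align}
As in \cite[Lemma 4.1]{BHL}, we put the test function into all the nonlocal terms.

\begin{definition}
A bounded upper semicontinuous function $w$ on $[0,T]\times\R^n$ is a viscosity subsolution of \eqref{low} if $w(T,\cdot)\le\Phi$, and if $\sup_u\inf_v\cH^{u,v}\varphi(t,x)\ge0$ whenever $t<T$, $\varphi\in C^\infty$, $\varphi\ge w$ everywhere and $\varphi(t,x)=w(t,x)$. Supersolutions are bounded, lower semicontinuous, and defined by reversing the three weak inequalities. A viscosity solution is both a subsolution and a supersolution. The definitions for \eqref{up} are analogous.
\end{definition}

Since $w$ is bounded, a cut-off shows that it suffices to use test functions that are constant outside a compact set.

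\begin{lemma}\label{l:test}
Let $\varphi$ be smooth and constant outside a compact set. For each $(t,x)$, $0<\delta\le T-t$ and each pair of controls $a$, there are $Q\sim P$ and a process $\Gamma$ with $|\log\Gamma|\le C_0\delta$ such that, with $X=X^{t,x;a}$,
\begin{align}
G^{t,x;a}_{t,t+\delta}[\varphi(t+\delta,X_{t+\delta})]-\varphi(t,x)
&=\E_t^Q\int_t^{t+\delta}\Gamma_s\,\cH^{a_s}\varphi(s,X_s)\,ds\label{test1}\\
&=\E_t^Q\int_t^{t+\delta}\cH^{a_s}\varphi(t,x)\,ds+o(\delta).\label{test2}
\end{align}
For fixed $(\varphi,t,x)$, the error is $o(\delta)$ in $L^\infty$, uniformly in the controls.
\end{lemma}

\begin{proof}
At a point $x'$ far from the origin, only jumps with $|\gamma|\ge|x'|/2$ contribute to $\cL^a\varphi$ and $\nabla^a\varphi$. By Chebyshev's inequality their total intensity is bounded. Thus $\cL^a\varphi$, $|\nabla^a\varphi|$ and $\cH^a\varphi$ are bounded. They are jointly continuous in $(t,x,a)$ by dominated convergence. By It\^o's formula, $Y'_s=\varphi(s,X_s)$ is regular, with constants independent of $\delta$ and $a$. So \eqref{test1} is \eqref{lin}.

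Let $\chi$ be smooth, constant outside a compact set, zero at $x$ and positive elsewhere. The $Q$-drift of $\chi(X)$ is at most $C(1+|p|+\theta)$. By \eqref{small} and \eqref{expmom}, $\E_t^Q\chi(X_s)\le C\varepsilon+C_\varepsilon\delta$ for every $\varepsilon>0$ and $s\le t+\delta$. So $\E^Q_t\chi(X_s)\to0$ uniformly as $\delta\to0$. Moreover, for every $\varepsilon>0$,
\[
|\Gamma_s\cH^{a_s}\varphi(s,X_s)-\cH^{a_s}\varphi(t,x)|\le\varepsilon+C_\varepsilon(\delta+\chi(X_s)).
\]
This gives \eqref{test2}.
\end{proof}

\begin{lemma}\label{l:time}
We have $|W(t,x)-W(t',x)|\le C(1+|x|)|t-t'|^{1/2}$.
\end{lemma}

\begin{proof}
Let $t'=t+\delta>t$ and $r=(1+|x|)\sqrt\delta$. As $W$ is bounded, we may assume $r\le1$. Take a smooth non-decreasing function $\varrho$ with $\varrho(s)=s$ on $[0,1]$ and $\varrho$ constant on $[2,\infty)$. By Proposition~\ref{p:det} there is a constant $C_1$, independent of $(t,x,\delta)$, such that
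\[
\varphi(x')=W(t',x)+C_1\varrho\big((r^2+|x'-x|^2)^{1/2}\big)\ge W(t',x')\qquad\text{for all }x'.
\]
We have $|\varphi|+|D\varphi|\le C$ and $|D^2\varphi|\le C/r$. For $|x'-x|\le4$ this gives
\[
|\cL^a\varphi(x')|+|\nabla^a\varphi(x')|^2\le C(1+|x|)^2/r .
\]
The same bound holds for $|x'-x|>4$. Indeed, only jumps with $|\gamma|\ge|x'-x|/2$ then contribute, and their intensity is at most $C(1+|x'|)^2/|x'-x|^2\le C(1+|x|)^2$. By \eqref{oneside}, $|\cH^a\varphi|\le C(1+|x|)^2/r$ everywhere. The DPP, the monotonicity of $G$ and \eqref{test1} now yield
\[
W(t,x)\le\varphi(x)+C\delta(1+|x|)^2/r\le W(t',x)+Cr .
\]
Replacing $C_1$ by $-C_1$ gives the lower bound.
\end{proof}

\begin{theorem}\label{t:visc}
Under {\rm(H3.1)} and {\rm(H3.2)}, $W^-$ is a viscosity solution of \eqref{low}, and $W^+$ is a viscosity solution of \eqref{up}.
\end{theorem}

\begin{proof}
The function $W=W^-$ is bounded and continuous, and $W(T,\cdot)=\Phi$. Let $\varphi$ be as in Lemma~\ref{l:test}, with $\varphi(t,x)=W(t,x)$ and $t<T$. Put $H=\sup_u\inf_v\cH^{u,v}\varphi(t,x)$.

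Suppose that $\varphi\le W$. Choose $u_0\in U$ with $\inf_v\cH^{u_0,v}\varphi(t,x)=H$, and use the constant control $u_0$ against every $\beta$ in \eqref{dpp}. The monotonicity of $G$ and \eqref{test2} give $0\ge\delta H+o(\delta)$. Hence $H\le0$.

Suppose that $\varphi\ge W$, and let $\varepsilon>0$. By uniform continuity there is a Borel map $\bar v:U\to V$ with finitely many values such that $\cH^{u,\bar v(u)}\varphi(t,x)\le H+\varepsilon$ for all $u$. Use the strategy $\beta(u)_s=\bar v(u_s)$ in \eqref{dpp}. We obtain $0\le\delta(H+\varepsilon)+o(\delta)$, so $H\ge0$.

The assertion about $W^+$ follows from Remark~\ref{r:sym}.
\end{proof}

\section{Isaacs' equations: uniqueness theorem}

\begin{theorem}\label{t:uniq}
Assume {\rm(H3.1)} and {\rm(H3.2)}. If $w_1$ is a bounded viscosity subsolution and $w_2$ a bounded viscosity supersolution of \eqref{low}, then $w_1\le W^-\le w_2$. The same holds for \eqref{up} and $W^+$. In particular, each equation has exactly one bounded viscosity solution.
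\end{theorem}

We need two lemmas. The first shows that replacing a supersolution $w$ by $w-\eta e^{\Lambda w}$ produces a negative quadratic term, even when $f$ has critical growth.

\begin{lemma}\label{l:alg}
For each $S\ge1$ there are $\Lambda\ge1$ and $C>0$ with the following property. Let $|y|\le S$, let $q=(z,K)$ and $r$ be in $\mathbf H$ with $|K|\le2S$ and $|r|\le1$, and let $0<\eta\le\eta_0:=(2\Lambda e^{2\Lambda S})^{-1}$. Then, for all $t,x,x',a$,
\begin{multline*}
F\big(t,x,y,q-\eta\cE_\Lambda(q)+r,a\big)-(1-\eta\Lambda)F(t,x',y,q,a)-\eta\cR_\Lambda(q)\\
\le C\eta+\big(C|r|+C|x-x'|-\eta\big)(1+|q|^2).
\end{multline*}
\end{lemma}

\begin{proof}
Write $\tilde q=(\tilde z,\tilde K)=q-\eta\cE_\Lambda(q)$. By the choice of $\eta_0$, we have $|\tilde z|\le|z|$ and $|\tilde K|\le|K|$. Apply Lemma~\ref{l:growth} with $M=2S+\|\ell\|$, and put $\theta=L(I)$. All the $k$-arguments of $f$ that occur lie in $[-I,I]$, and $\theta+\Psi(\theta)\le C(1+\|K\|^2)$. By \eqref{loclip} and \eqref{Fx}, deleting $r$ and replacing $x'$ by $x$ changes the left side by at most $C(|r|+|x-x'|)(1+|q|^2)$. So we may assume $r=0$ and $x'=x$.

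We have $\tilde K-K\le\eta(1\wedge\Lambda K^-)$. Since $f$ is non-decreasing in $k$,
\[
F(\tilde q)-F(q)\le\eta\,C_0\Lambda(1+2|z|)|z|+\eta\int_E\theta\ell\,(1\wedge\Lambda K^-)\,d\lambda .
\]
For $0\le s\le1$ we have $\theta\ell s\le s^2/12+3((\theta\ell)^2\wedge\theta\ell)$. So the last integral is at most $\frac1{12}\|1\wedge\Lambda K^-\|^2+3\Psi(\theta)$. Bounding $\Lambda F(q)$ by \eqref{oneside}, we arrive at
\[
\frac{F(\tilde q)-(1-\eta\Lambda)F(q)}{\eta}\le C_1\Lambda\big(1+|z|^2+\|K^+\|^2\big)+\frac1{12}\|1\wedge\Lambda K^-\|^2+C_1(1+|q|^2),
\]
where $C_1$ does not depend on $\Lambda$. Take $\Lambda=12S(C_1+1)$. The three bounds in \eqref{gain}, with weights $\frac14,\frac14,\frac12$, give
\[
\cR_\Lambda(q)\ge C_1\Lambda\big(|z|^2+\|K^+\|^2\big)+\frac1{12}\|1\wedge\Lambda K^-\|^2+(C_1+1)|q|^2 .
\]
Subtracting this from the previous inequality proves the lemma.
\end{proof}

For the second lemma we recall two facts about semiconvex functions; see \cite{J} and \cite[Theorem A.2 and the proof of Lemma A.3]{CIL}. First, they have a second order Taylor expansion almost everywhere (Alexandrov's theorem). Second, suppose that a function, semiconvex near a closed ball, attains its maximum over the ball only at the centre. Then, for each $\delta>0$, the points at which some linear perturbation of slope at most $\delta$ attains its maximum over the ball form a set of positive measure (Jensen's lemma).

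\begin{lemma}\label{l:comp}
Let $w_1$ be a subsolution and $w_2$ a supersolution of the same equation, \eqref{low} or \eqref{up}. If $w_2$ is continuous, and Lipschitz in $x$ uniformly in $t$, then $w_1\le w_2$.
\end{lemma}

\begin{proof}
We treat \eqref{low}; the order of $\sup$ and $\inf$ plays no role. Let $S\ge1$ bound $|w_1|$ and $|w_2|$. Let $C_1\ge1$ be a Lipschitz constant of $w_2$, and take $\Lambda,\eta_0$ from Lemma~\ref{l:alg}. Put $c=2C_0+1$ and suppose that
\[
N:=\sup e^{-c(T-t)}(w_1-w_2)(t,x)>0 .
\]
With $\chi(t)=\frac N2e^{c(T-t)}$ we have $w_1-w_2\le2\chi$ and $\sup(w_1-w_2-\chi)>0$. We use three small parameters, chosen in the order $\eta,\varepsilon,\delta$. Constants $C$ do not depend on them. The symbol $o(1)$ refers to $\delta\to0$ with $\eta$ and $\varepsilon$ fixed, uniformly in $a$.

\emph{Step 1: regularization.} For $\xi\in\R^{1+n}$ let
\[
w^1(\xi)=\max_{\xi'}\{w_1(\xi')-|\xi'-\xi|^2/\delta\},\qquad w^2(\xi)=\min_{\xi'}\{w_2(\xi')+|\xi'-\xi|^2/\delta\},
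\]
where $\xi'$ runs over $[0,T]\times\R^n$. The function $w^1$ is semiconvex. The function $w^2$ is semiconcave and $C_1$-Lipschitz in $x$. On $[0,T]\times\R^n$ both are bounded by $S$, we have $w^1\ge w_1$ and $w^2\le w_2$, and the extrema are attained at points $\xi^*$ with $|\xi^*-\xi|^2\le2S\delta$.

Let $\cL^a_{\xi^*}$ and $\nabla^a_{\xi^*}$ denote the operators with $b,\sigma,\gamma$ frozen at $\xi^*$. Suppose that $w^1$ has a second order expansion at $\xi$, and that the time component of $\xi^*$ is less than $T$. We claim that
\begin{equation}\label{conv}
\sup_u\inf_v\big\{(\partial_t+\cL^a_{\xi^*})w^1(\xi)+F\big(\xi^*,w_1(\xi^*),\nabla^a_{\xi^*}w^1(\xi),a\big)\big\}\ge0 .
\end{equation}
Indeed, $\varphi=w^1(\cdot+\xi-\xi^*)+|\xi-\xi^*|^2/\delta$ lies above $w_1$ and touches it at $\xi^*$. Write $\varphi=\varphi_0+|\cdot-\xi^*|^2\rho$, where $\varphi_0$ is a quadratic polynomial and $\rho$ is continuous with $\rho(\xi^*)=0$. Choose smooth $\rho_i$ with $\rho\le\rho_i\le\rho+1/i$. Then $\varphi_0+|\cdot-\xi^*|^2\rho_i$ is a test function at $\xi^*$. As $i\to\infty$, all terms of the corresponding inequality converge uniformly in $a$, and \eqref{conv} follows. In the same way, $w^2$ satisfies the reverse inequality.

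\emph{Step 2: doubling of the variables.} Take $\eta$ with $\eta e^{\Lambda S}\le\eta_0\wedge(N/4)$, and let $\pi(s)=s-\eta e^{\Lambda s}$. This function is concave, and $\frac12\le\pi'\le1$ on $[-S,S]$. Hence $\pi(w^2)$ is semiconcave on $[0,T]\times\R^n$. Define
\[
\Theta(t,x,y)=w^1(t,x)-\pi(w^2(t,y))-\chi(t)-\frac{|x-y|^2}\varepsilon-\varepsilon\log(1+|x|^2),\qquad t\in[0,T].
\]
For small $\varepsilon$ the set $\{\Theta>0\}$ is non-empty. It is contained in a compact set independent of $\delta$, and on it
\begin{equation}\label{pos}
w^1(t,x)-w^2(t,y)\ge N/4 .
\end{equation}
Since $\Theta$ is continuous, there is $\nu>0$ such that $\Theta-\nu/t$ has a positive maximum on $(0,T]\times\R^{2n}$. Let it be attained at $\hat z=(\hat t,\hat x,\hat y)$. Comparison with the point $(\hat t,\hat x,\hat x)$ gives $|\hat x-\hat y|\le C_1\varepsilon$.

If $C_1^2\varepsilon<N/4$, then $\hat t$ stays away from $T$ as $\delta\to0$. Otherwise \eqref{pos} and semicontinuity would give points with $|x-y|\le C_1\varepsilon$ and $w_1(T,x)-w_2(T,y)\ge N/4$. This is incompatible with $w_1(T,\cdot)\le w_2(T,\cdot)$.

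Apply Jensen's lemma to $\Theta-\nu/t-\delta|\cdot-\hat z|^2$ on a ball of small radius $r_0<1$ around $\hat z$, with slopes $|p|<\delta r_0$. For such slopes a maximum over the ball is a global one. By Alexandrov's and Fubini's theorems we obtain a slope $p$ and a point $(t,x,y)$ with the following properties:
\begin{itemize}
\item $0<t<T$, $\ \Theta(t,x,y)>0$ and $|x-y|\le2C_1\varepsilon$;
\item $w^1$ and $w^2$ have second order expansions at $(t,x)$ and $(t,y)$, respectively, and the associated points $\xi^*=(t^*,x^*)$ and $\zeta^*=(s^*,y^*)$ satisfy $t^*,s^*<T$;
\item $w^1(t,x)-\pi(w^2(t,y))-\Pi(t,x,y)$ attains its maximum over $(0,T]\times\R^{2n}$ at this point, where
\[
\Pi=\chi(t)+\frac{|x-y|^2}\varepsilon+\varepsilon\log(1+|x|^2)+\frac\nu t+\delta|\cdot-\hat z|^2+p\cdot(\cdot-\hat z).
\]
\end{itemize}

\emph{Step 3: the contradiction.} Let $\cL_*^a$ and $\nabla_*^a$ be the operators on $\R^{2n}$ with the coefficients $(b(\xi^*),b(\zeta^*))$, $(\sigma(\xi^*),\sigma(\zeta^*))$ and $(\gamma(\xi^*),\gamma(\zeta^*))$, both components being driven by the same noise. Let $r\in\mathbf H$ be $\nabla^a_*\Pi(t,x,y)$ with its second component replaced by its positive part.

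Replacing $\xi^*$ and $\zeta^*$ by $(t,x)$ and $(t,y)$ changes $\cL^a_*\Pi$ and $r$ by $o(1)$. The last two terms of $\Pi$ also contribute $o(1)$. By (H3.1), the term $|x-y|^2/\varepsilon$ contributes at most $C|x-y|^2/\varepsilon\le C\varepsilon$. By the concavity of the logarithm, the jump of $\log(1+|x|^2)$ is at most $(2x\cdot\gamma+|\gamma|^2)/(1+|x|^2)$. Together with the linear growth of the coefficients, these observations give
\begin{equation}\label{pen}
(\partial_t+\cL_*^a)\Pi\le-c\chi(t)+C\varepsilon+o(1),\qquad|r|\le C\varepsilon+o(1).
\end{equation}

Put $q_1=\nabla^a_{\xi^*}w^1(t,x)$, $q_2=\nabla^a_{\zeta^*}w^2(t,y)$ and $\tilde\eta=\eta e^{\Lambda w^2(t,y)}$. By the chain rule,
\[
(\partial_t+\cL^a_{\zeta^*})\pi(w^2)=(1-\tilde\eta\Lambda)(\partial_t+\cL^a_{\zeta^*})w^2-\tilde\eta\cR_\Lambda(q_2),\qquad
\nabla^a_{\zeta^*}\pi(w^2)=q_2-\tilde\eta\cE_\Lambda(q_2)=:\tilde q_2 .
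\]
At the global maximum,
$(\partial_t+\cL^a_{\xi^*})w^1-(\partial_t+\cL^a_{\zeta^*})\pi(w^2)\le(\partial_t+\cL_*^a)\Pi$.
Moreover, $q_1$ and $\tilde q_2+r$ have the same first component, and the second component of $q_1$ is pointwise at most that of $\tilde q_2+r$. Multiply the inequality for $w^2$ by $1-\tilde\eta\Lambda>0$ and subtract it from \eqref{conv}. Since $f$ is non-decreasing in $k$, we get
\begin{multline*}
0\le\sup_a\Big\{(\partial_t+\cL_*^a)\Pi+F\big(\xi^*,w_1(\xi^*),\tilde q_2+r,a\big)\\
-(1-\tilde\eta\Lambda)F\big(\zeta^*,w_2(\zeta^*),q_2,a\big)-\tilde\eta\cR_\Lambda(q_2)\Big\}.
\end{multline*}
As $w^2$ is $C_1$-Lipschitz in $x$, $|q_2|$ is bounded independently of $\delta$. So we may replace $t^*$ by $s^*$ in the first $F$ at a cost $o(1)$. By \eqref{pos} and the regularity of $w_2$,
\[
0\le w_1(\xi^*)-w_2(\zeta^*)\le2\chi(t)+C\varepsilon+o(1).
\]
So replacing $w_1(\xi^*)$ by $w_2(\zeta^*)$ costs at most $2C_0\chi(t)+C\varepsilon+o(1)$. Lemma~\ref{l:alg} and \eqref{pen} now give
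\[
0\le-\chi(t)+C\eta+C\varepsilon+o(1)+\sup_a\big(C\varepsilon+o(1)-\eta e^{-\Lambda S}\big)(1+|q_2|^2).
\]
Since $\chi\ge N/2$, this is false when $\eta$, then $\varepsilon$, then $\delta$ are chosen small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:uniq}]
By Proposition~\ref{p:det}, Lemma~\ref{l:time} and Theorem~\ref{t:visc}, Lemma~\ref{l:comp} applies to $(w_1,W^-)$. After the change of data in Remark~\ref{r:sym}, it also applies to $(-w_2,-W^-)$. The argument for $W^+$ is the same.
\end{proof}

If Isaacs' condition holds, the two equations coincide, and we obtain the existence of the value.

\begin{corollary}
Assume {\rm(H3.1), (H3.2)}, and $\sup_u\inf_v\cH^{u,v}\varphi=\inf_v\sup_u\cH^{u,v}\varphi$ for all smooth $\varphi$. Then $W^-=W^+$.
\end{corollary}

\section{Optimality of the growth condition}

In this section (G) is not assumed. We take $l(x,e)=\ell(e)$ and a convex non-decreasing generator $f=f(k)$ with $f(0)=0$. Its right derivative $f'(r)$ is a Lipschitz constant of $f$ on $[-r,r]$. The proof below uses nearly singular changes of measure of bounded cost. This is also the mechanism behind the Brownian results of~\cite{DHB}.

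\begin{theorem}\label{t:sharp}
For such $f$ and $l$, the following statements are equivalent.

{\rm(i)} $L=f'$ satisfies {\rm(G)}.

{\rm(ii)} For every $\xi\in L^\infty(\F_T)$, the BSDE on $[0,T]$ with generator $f(\int_EK\ell\,d\lambda)$ and terminal value $\xi$ has a bounded solution.

{\rm(iii)} In every game satisfying {\rm(H3.1)} with bounded Lipschitz $\Phi$, equation \eqref{cost} has exactly one bounded solution for all $(t,x)$ and all controls.
\end{theorem}

\begin{proof}
By Theorem~\ref{t:bsde}, (i) implies (ii) and (iii). Suppose that (i) fails. Then there are $M>0$ and $\theta_j\ge1$ such that
\[
\vartheta_j:=f'(M\kappa(\theta_j))=R_j\theta_j,\qquad R_j\to\infty .
\]
Put $\delta_j=1/(\vartheta_j\kappa(\theta_j))$, so that $\delta_j\to0$. Fix $T_0\in(0,T]$. Passing to a subsequence, we may assume that $\sum_j4/R_j<1$ and $\delta_j\le2^{-j-1}T_0$. Let $s_j=(1-2^{-j})T_0$ and $I_j=(s_j,s_j+\delta_j]$, and define
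\[
N_j=\int_{I_j}\int_E(1\wedge\theta_j\ell(e))\,\tilde\mu(ds,de),\qquad A_j=\{N_j>\tfrac12\},\qquad A=\bigcup_jA_j\in\F_{T_0}.
\]

\emph{Step 1: the events $A_j$.} We have $\E N_j^2\le\delta_j\Psi(\theta_j)=1/R_j$. Hence $P(A_j)\le4/R_j$ and $P(A)<1$.

Let $Q_j\sim P$ be the probability obtained by changing the intensity of $\mu$ on $I_j$ to $(1+\vartheta_j\ell)\lambda$. Under $Q_j$, the variable $N_j$ is independent of $\F_{s_j}$. Its mean is $\delta_j\vartheta_j\kappa(\theta_j)=1$, and its variance is
\[
\delta_j\int_E(1\wedge\theta_j\ell)^2(1+\vartheta_j\ell)\,d\lambda\le\frac1{R_j}+1\le2 .
\]
Thus $\frac12\le\E^{Q_j}[N_j\one_{A_j}]\le(3Q_j(A_j))^{1/2}$, that is, $Q_j(A_j)\ge\frac1{12}$.

\emph{Step 2: a lower bound for solutions.} Let $M_1=12(M+1)$, and let $(Y,q)$ be any bounded solution on $[0,T]$ with terminal value $M_1\one_A$. By convexity, $f(k)\ge f'(0)k$. So $Y$ is a bounded local supermartingale, hence a supermartingale, under the equivalent probability with intensity $(1+f'(0)\ell)\lambda$. Since $A_j\subset A$ and $A_j\in\F_{s_j+\delta_j}$, it follows that $Y_{s_j+\delta_j}\ge M_1\one_{A_j}$.

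Convexity and $f(M\kappa(\theta_j))\ge0$ also give $f(k)\ge\vartheta_jk-M\vartheta_j\kappa(\theta_j)=\vartheta_jk-M/\delta_j$. So $Y_s-Ms/\delta_j$ is a $Q_j$-supermartingale on $[s_j,s_j+\delta_j]$, and
\[
Y_{s_j}\ge\E^{Q_j}_{s_j}[Y_{s_j+\delta_j}]-M\ge\frac{M_1}{12}-M=1 .
\]
Almost surely $Y$ has no jump at the fixed time $T_0$. Letting $j\to\infty$, we obtain $Y_{T_0}\ge1$ a.s.

\emph{Step 3: conclusion.} For $T_0=T$, this contradicts $Y_T=0$ on $A^c$. So (ii) fails.

Now take $T_0=T/2$. Consider the game with $n=1$, $U=[0,1]$, $V$ a single point, $b=u$, $\sigma=\gamma=0$ and $\Phi(x)=M_1(1\wedge(2x^+/T))$. Starting from $(0,0)$, the control $u=\one_A\one_{(T/2,T]}$ gives $\Phi(X_T)=M_1\one_A$. If \eqref{cost} has no bounded solution for this control, then (iii) fails. If it has one, say $(Y,q)$, then $(\one_{A^c}Y,\one_{A^c}q)$ is a bounded solution on $[T/2,T]$ with terminal value $0$. It is not zero, by Step 2. So uniqueness fails for the initial point $(T/2,0)$ and the control $u=0$, and again (iii) fails.
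\end{proof}

\begin{remark}
Let $L$ be any non-decreasing function violating (G). Then $f(k)=\int_0^{k^+}L(r)\,dr$ satisfies all the other requirements on $f$ in (H3.2), and $f'\ge L$ on $[0,\infty)$. So (G) cannot be replaced by any weaker condition on $L$. In Example~\ref{ex}(2) with $1<\alpha<2$, the generator $(k^+)^p$, $p\ge1$, has property (iii) if and only if $p\le\alpha/(\alpha-1)$. For $\alpha=1$ all these powers have it, whereas $e^k-1$ does not.
\end{remark}

\begin{remark}\label{r:unb}
The boundedness of $\Phi$ cannot simply be dropped from (H3.2). Let $n=m=1$ and let $\lambda$ be the unit mass at $1$. Take $l=\ell=1\wedge|e|$, $b=\sigma=0$, $\gamma=x(1\wedge|e|)$, $X_0=1$, $\Phi(x)=x$ and $f=(k^+)^p$ with $p>1$. Condition (G) holds. Under the intensity $1+\theta$, whose density is square integrable, $X_T$ has mean $e^{\theta T}$. Since $f(k)\ge\theta k-\theta^{p/(p-1)}$, a solution with $\E\sup|Y|^2<\infty$ would satisfy $Y_0\ge e^{\theta T}-T\theta^{p/(p-1)}$ for all $\theta>0$. This is impossible.
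\end{remark}

\section{Appendix}

\subsection{Existence of bounded solutions}\label{s:exist}

We first prove a monotone stability result. The idea of obtaining it from exponential submartingales and Dini's theorem is taken from the continuous case, treated by Barrieu and El Karoui~\cite{BEK}.

\begin{lemma}\label{l:mono}
Let $Y^j$ be regular processes on $[t,t']$ with the same constants and the same terminal value, and write $dY^j=-\phi^jds+q^j\cdot d\Xi$. If $Y^j$ is monotone in $j$, then $Y^j$ converges uniformly on $[t,t']$ a.s., and $q^j$ converges in $L^2(ds\,dP;\mathbf H)$.
\end{lemma}

\begin{proof}
Let $Y$ be the pointwise limit of $Y^j$. By Lemma~\ref{l:bmo}, the sequence $q^j$ is bounded in $L^2(ds\,dP;\mathbf H)$, and $\int_t^{t'}|\phi^j|ds$ is bounded in $L^2(P)$. By Mazur's lemma, suitable convex combinations of $q^j,q^{j+1},\dots$ converge strongly to some $q$. Along a subsequence, their stochastic integrals converge uniformly a.s.\ to $\mathcal M=\int_t^\cdot q\cdot d\Xi$. The same convex combinations of the continuous processes $\int_t^\cdot\phi^jds$ then converge, at all times, to
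\[
\mathcal V:=Y_t-Y+\mathcal M .
\]
So $\mathcal V$ is predictable, and it has finite variation by Fatou's lemma. In particular, $Y$ has left and right limits.

We claim that $\mathcal V$ is continuous. By Lemma~\ref{l:bmo} and bounded convergence,
\begin{equation}\label{subm}
e^{\pm\Lambda Y_\sigma}\le\E_\sigma\big[e^{\pm\Lambda Y_\tau}+C(\tau-\sigma)\big]\qquad\text{for all stopping times }\sigma\le\tau .
\end{equation}
Take $\tau=(\sigma+\varepsilon)\wedge t'$ and let $\varepsilon\downarrow0$. The variable $Y_{\sigma+}$ is $\F_\sigma$-measurable, so the two signs in \eqref{subm} give $Y_{\sigma+}=Y_\sigma$. By the optional section theorem, $Y$ and $\mathcal V$ are c\`adl\`ag.

Next let $\tau>t$ be a predictable time, and let $\sigma$ run through an announcing sequence. We get $e^{\pm\Lambda Y_{\tau-}}\le\E[e^{\pm\Lambda Y_\tau}|\F_{\tau-}]$. The martingale $\mathcal M$ does not jump at $\tau$, so $Y_\tau=Y_{\tau-}-\Delta\mathcal V_\tau$ is $\F_{\tau-}$-measurable. The two signs now give $\Delta\mathcal V_\tau=0$. The claim follows from the predictable section theorem.

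The left limits $Y^j_{s-}$ are monotone in $j$. By the continuity of $\mathcal V$, their convex combinations tend to $Y_t-\mathcal V_s+\mathcal M_{s-}=Y_{s-}$. Hence $Y^j_{s-}\to Y_{s-}$ for all $s$, a.s. For $\varepsilon>0$, the compact sets
\[
\{s:\ |Y^j_s-Y_s|\vee|Y^j_{s-}-Y_{s-}|\ge\varepsilon\}
\]
decrease and have empty intersection. So they are eventually empty, and the convergence is uniform. Finally, It\^o's formula and the Cauchy--Schwarz inequality give
\[
\E\int_t^{t'}|q^i-q^j|^2ds\le2\,\E\Big[\sup|Y^i-Y^j|\int_t^{t'}(|\phi^i|+|\phi^j|)\,ds\Big]\longrightarrow0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of existence in Theorem~\ref{t:bsde}]
We use the classical theory for generators that are Lipschitz in $(y,z,k)$ and non-decreasing in $k$, with weights as in (A2). For these, \eqref{bsde} has a unique square integrable solution, and ordered terminal values and generators give ordered solutions; see \cite{TL} and \cite[Theorem 2.1 and Proposition 2.6]{BBP}.

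Following~\cite{LS}, put
\[
g_i^\pm(s,y,z,k)=\inf_{z',k'}\big\{g^\pm(s,y,z',k')+i|z-z'|+i|k-k'|\big\},\qquad g_{ij}=g_i^+-g_j^- .
\]
Then $0\le g_i^\pm\uparrow g^\pm$, locally uniformly in $(y,z,k)$. The generator $g_{ij}$ is predictable, Lipschitz, and non-decreasing in $k$. It lies between $-g^-$ and $g^+$, so it satisfies \eqref{oneside} uniformly in $i$ and $j$. Moreover,
\[
\pm g_{ij}(s,y,z,k)\le C_0(1+|y|)+(i+j)(|z|+k^\pm).
\]
Comparing with the deterministic solutions for these bounding generators and the terminal values $\pm\|\xi\|_\infty$, we see that the solution $Y^{ij}$ for $(\xi,g_{ij})$ satisfies $|Y^{ij}|\le e^{C_0T}(\|\xi\|_\infty+1)$. So the $Y^{ij}$ are regular with common constants. They increase in $i$ and decrease in $j$.

Fix $j$ and apply Lemma~\ref{l:mono} as $i\to\infty$. The drifts $\bar g_{ij}(s,Y^{ij}_s,q^{ij}_s)$ converge in measure. They are uniformly integrable, being dominated by $C(1+|q^{ij}_s|^2)$. Hence the limit is a bounded solution for the generator $g^+-g_j^-$. These limits are regular with the same constants and decrease in $j$. The same argument, as $j\to\infty$, gives a bounded solution for $g$.
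\end{proof}

\subsection{The proof of Theorem~\ref{t:dpp}}\label{s:dpp}

We follow the scheme of \cite[Section 6.2]{BHL}. It relies on four facts.

(a) If $\eta\le\eta'+\varepsilon$, then $G[\eta]\le G[\eta']+C\varepsilon$. This is part of Theorem~\ref{t:bsde}.

(b) By uniqueness, $J(t,x;a)=G^{t,x;a}_{t,s}[Y_s^{s,\zeta;a}]$ with $\zeta=X_s^{t,x;a}$.

(c) If two initial states, two pairs of controls and two terminal values agree on $A\in\F_t$, then the solutions at time $t$ agree on $A$. This follows from uniqueness for \eqref{sde} and from \eqref{lin}. Likewise, if $u=u'$ on $A$, then $\beta(u)=\beta(u')$ on $A$. To see this, use the stopping time equal to the terminal time on $A$ and to $t$ on $A^c$.

(d) Every essential supremum or infimum in the definition of $W$ and in \eqref{dpp} is attained up to $\varepsilon$, almost surely, by a single control or strategy. Indeed, it is the supremum or infimum along a sequence. Partition $\Omega$ according to the first member of the sequence that is $\varepsilon$-optimal, paste the members along this $\F_t$-measurable partition, and use (c).

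Denote the right side of \eqref{dpp} by $\widetilde W$, and fix $\varepsilon>0$. Let $y\mapsto[y]$ be a Borel map of $\R^n$ with countable range and $|y-[y]|\le\varepsilon$. We write $\oplus$ for concatenation at time $s$.

\begin{lemma}
$\widetilde W\le W(t,x)$.
\end{lemma}

\begin{proof}
Fix $\beta\in\cB_{t,T}$. The restriction $\beta_1(u_1)=\beta(u_1\oplus u_2)|_{[t,s]}$ does not depend on $u_2$ and belongs to $\cB_{t,s}$. By (d) there is $u_1$ such that
\[
\widetilde W\le G_{t,s}^{t,x;u_1,\beta_1(u_1)}[W(s,\zeta)]+\varepsilon,\qquad\text{where }\zeta=X_s^{t,x;u_1,\beta_1(u_1)} .
\]
The formula $\beta_2(u_2)=\beta(u_1\oplus u_2)|_{[s,T]}$ defines an element of $\cB_{s,T}$. For each $y$ in the range of $[\cdot]$, choose $u^y\in\cU_{s,T}$ with $W(s,y)\le J(s,y;u^y,\beta_2(u^y))+\varepsilon$. Put $u_2=u^{[\zeta]}$. By (c), Lemma~\ref{l:lip} and the Lipschitz property of $W$,
\[
W(s,\zeta)\le Y_s^{s,\zeta;u_2,\beta_2(u_2)}+C\varepsilon .
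\]
For $u=u_1\oplus u_2$, facts (a) and (b) now give $\widetilde W\le J(t,x;u,\beta(u))+C\varepsilon$. Since $\beta$ and $\varepsilon$ are arbitrary, the lemma follows.
\end{proof}

\begin{lemma}
$W(t,x)\le\widetilde W$.
\end{lemma}

\begin{proof}
By (d) there is $\beta_1\in\cB_{t,s}$ such that, with $\zeta(u_1)=X_s^{t,x;u_1,\beta_1(u_1)}$,
\[
G_{t,s}^{t,x;u_1,\beta_1(u_1)}[W(s,\zeta(u_1))]\le\widetilde W+\varepsilon\qquad\text{for all }u_1 .
\]
Similarly, for each $y$ in the range of $[\cdot]$ there is $\beta^y\in\cB_{s,T}$ with $J(s,y;u_2,\beta^y(u_2))\le W(s,y)+\varepsilon$ for all $u_2$. Define
\[
\beta(u_1\oplus u_2)=\beta_1(u_1)\oplus\beta^{[\zeta(u_1)]}(u_2).
\]
This map is nonanticipative. Indeed, suppose that $u$ and $u'$ agree up to a stopping time $\tau$. Then $\beta_1(u_1)$ and $\beta_1(u_1')$ agree up to $\tau\wedge s$, and $\zeta(u_1)=\zeta(u_1')$ on $\{\tau>s\}$. Moreover, $\beta^y(u_2)$ and $\beta^y(u_2')$ agree up to $\tau\vee s$ for every $y$.

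Let $u=u_1\oplus u_2$ be arbitrary. By (c) and Lemma~\ref{l:lip}, $Y_s^{s,\zeta(u_1);u,\beta(u)}\le W(s,\zeta(u_1))+C\varepsilon$. By (a) and (b), $J(t,x;u,\beta(u))\le\widetilde W+C\varepsilon$. Hence $W(t,x)\le\widetilde W+C\varepsilon$, and we let $\varepsilon\downarrow0$.
\end{proof}

The two lemmas prove Theorem~\ref{t:dpp}.

\begin{thebibliography}{99}\small

\bibitem{BBP} G. Barles, R. Buckdahn, E. Pardoux, Backward stochastic differential equations and integral-partial differential equations, \emph{Stochastics Stochastics Rep.} 60 (1997).

\bibitem{BEK} P. Barrieu, N. El Karoui, Monotone stability of quadratic semimartingales with applications to unbounded general quadratic BSDEs, \emph{Ann. Probab.} 41 (2013).

\bibitem{Be} D. Becherer, Bounded solutions to backward SDEs with jumps for utility optimization and indifference hedging, \emph{Ann. Appl. Probab.} 16 (2006).

\bibitem{Bi} I. H. Biswas, On zero-sum stochastic differential games with jump-diffusion driven state: a viscosity solution framework, \emph{SIAM J. Control Optim.} 50 (2012).

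\bibitem{BC} P. Briand, F. Confortola, BSDEs with stochastic Lipschitz condition and quadratic PDEs in Hilbert spaces, \emph{Stochastic Process. Appl.} 118 (2008).

\bibitem{BHL} R. Buckdahn, Y. Hu, J. Li, Integral-partial differential equations of Isaacs' type related to stochastic differential games with jumps, arXiv:1004.2752. Published as: Stochastic representation for solutions of Isaacs' type integral-partial differential equations, \emph{Stochastic Process. Appl.} 121 (2011). We use the numbering of the arXiv version.

\bibitem{BL} R. Buckdahn, J. Li, Stochastic differential games and viscosity solutions of Hamilton--Jacobi--Bellman--Isaacs equations, \emph{SIAM J. Control Optim.} 47 (2008).

\bibitem{CIL} M. G. Crandall, H. Ishii, P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, \emph{Bull. Amer. Math. Soc.} 27 (1992).

\bibitem{DHB} F. Delbaen, Y. Hu, X. Bao, Backward SDEs with superquadratic growth, \emph{Probab. Theory Related Fields} 150 (2011).

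\bibitem{FS} W. H. Fleming, P. E. Souganidis, On the existence of value functions of two-player, zero-sum stochastic differential games, \emph{Indiana Univ. Math. J.} 38 (1989).

\bibitem{FT} M. Fujii, A. Takahashi, Quadratic-exponential growth BSDEs with jumps and their Malliavin's differentiability, \emph{Stochastic Process. Appl.} 128 (2018).

\bibitem{GS} C. Geiss, A. Steinicke, Existence, uniqueness and Malliavin differentiability of L\'evy-driven BSDEs with locally Lipschitz driver, \emph{Stochastics} 92 (2020).

\bibitem{HIM} Y. Hu, P. Imkeller, M. M\"uller, Utility maximization in incomplete markets, \emph{Ann. Appl. Probab.} 15 (2005).

\bibitem{J} R. Jensen, The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations, \emph{Arch. Rational Mech. Anal.} 101 (1988).

\bibitem{Ka} N. Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math. 1579, Springer, 1994.

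\bibitem{KPZ} N. Kazi-Tani, D. Possama\"{\i}, C. Zhou, Quadratic BSDEs with jumps: a fixed-point approach, \emph{Electron. J. Probab.} 20 (2015).

\bibitem{Ko} M. Kobylanski, Backward stochastic differential equations and partial differential equations with quadratic growth, \emph{Ann. Probab.} 28 (2000).

\bibitem{LS} J.-P. Lepeltier, J. San Mart\'{\i}n, Backward stochastic differential equations with continuous coefficient, \emph{Statist. Probab. Lett.} 32 (1997).

\bibitem{LM} D. L\'epingle, J. M\'emin, Sur l'int\'egrabilit\'e uniforme des martingales exponentielles, \emph{Z. Wahrsch. Verw. Gebiete} 42 (1978).

\bibitem{LW} J. Li, Q. Wei, Stochastic differential games for fully coupled FBSDEs with jumps, arXiv:1302.0938.

\bibitem{LLLW} S. Luo, W. Li, X. Li, Q. Wei, Stochastic representation for solutions of a system of coupled HJB-Isaacs equations with integral-partial operators, arXiv:2307.04970.

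\bibitem{LWW} S. Luo, Q. Wei, Y. Wen, Infinite-horizon stochastic recursive differential games with jumps: nonautonomous coefficients and nonzero terminal values, arXiv:2611.04143.

\bibitem{P} S. Peng, BSDE and stochastic optimizations, in: J. Yan, S. Peng, S. Fang, L. Wu, \emph{Topics in Stochastic Analysis}, Science Press, Beijing, 1997 (in Chinese).

\bibitem{TL} S. Tang, X. Li, Necessary conditions for optimal control of stochastic systems with random jumps, \emph{SIAM J. Control Optim.} 32 (1994).

\bibitem{WX} G. Wang, Z. Xing, Recursive stochastic differential games with non-Lipschitzian generators and viscosity solutions of Hamilton--Jacobi--Bellman--Isaacs equation, arXiv:2404.12129.

\bibitem{WZ} Z. Wu, Q. Zhang, Viscosity solutions of Hamilton--Jacobi--Bellman integro-differential equations with non-Lipschitz running costs, arXiv:2611.31830.

\end{thebibliography}

\end{document}
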